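\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tJ}{\tilde{J}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\doc}{\medskip\noindent{\em Proof}}
\newcommand{\bo}{\hfill$\Box$\medskip}

\begin{document}
\title{On initial states where the Cauchy formula gives a wrong co-state in infinite horizon control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Cauchy formula of Aseev and Kryazhimskii for the co-state arc of an overtaking optimal process. Khlopin proved this formula when the gradients of the payoff are locally bounded and have a joint limit in the horizon and the initial state. We determine what is left of his result if, for a fixed control, the payoff increments and their gradients merely converge at every initial state. We describe all pairs of limits that can occur, with and without the bound on the gradients. With the bound, the formula is a necessary condition outside a meagre Lebesgue null set of initial states. This is sharp: for every finite singular measure there is a problem in which one control is the unique optimum from every initial state, the Cauchy integral converges absolutely with a locally uniform bound, and the formula is wrong almost everywhere with respect to this measure. For bounded gradients and a $C^1$ limit payoff, we also characterize the sets on which the formula can fail. The main tool is a description of the pointwise limits of gradients of smooth functions.
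\end{abstract}

\section*{Introduction.}

On an infinite horizon, the Pontryagin Maximum Principle (PMP) comes without a boundary condition at the right end \cite{Halkin}. The Cauchy formula of Aseev and Kryazhimskii \cite{AK} supplies one. It prescribes minus the initial co-state as the limit, for growing horizons, of the gradient of the payoff in the initial state, the control being kept fixed. Khlopin \cite[Theorem~2]{Kh17} proved that this is a necessary condition of overtaking optimality if the gradients are locally bounded and have a joint limit in the horizon and the initial state. He also showed by an example that a limit at the optimal initial state alone is not enough. In that example the gradients diverge at all other initial states.

This leaves the intermediate case, in which the formula converges at \emph{every} initial state. We find exactly what it can converge to (Theorem~\ref{t1}). For bounded gradients there are only two restrictions: the limit is a locally bounded field of the first Baire class, and its integral along any Lipschitz curve is the increment of the limit payoff. We also treat unbounded gradients and absolute convergence.

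This description shows how far Khlopin's theorem can be extended. For a fixed control and bounded gradients, the formula is valid for Lebesgue almost every initial state, and Lebesgue measure cannot be replaced by any finite measure with a singular part (Theorem~\ref{t2}). The sets on which it can fail are not determined by their size (Theorem~\ref{t3}). It can fail on a dense set of full Hausdorff dimension, yet in dimension two and higher there is a curve of finite length on which it never fails everywhere.

Sufficient conditions for the formula are given in \cite{AK,AV14,AV19,Bel,Kh17,Kh23,Kh24}, and examples of its failure in \cite{Kh17} and \cite[Example~5.2]{Kh23}. We know of no earlier description of its possible errors, or of the sets of initial states where they occur. Related work in real analysis is discussed in Section~\ref{s2}.

\section{Preliminaries.}

Put $\T=[0,\infty)$ and $\X=\R^m$; elements of $\X^*$ are row vectors. For $b\in\X$, consider the problem
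\begin{subequations}\label{P}
\begin{gather}
\int_0^\infty f_0(t,x,u)\,dt\to\min,\\
\dot x=f(t,x,u),\quad u\in U,\qquad x(0)=b.
\end{gather}
\end{subequations}
The set $U$ lies in a finite-dimensional space, and the controls are the elements of $L^\infty_{loc}(\T,U)$. Our standing assumptions are:
\begin{itemize}
\item $f$, $f_0$ and their derivatives in $x$ are Borel in $t$, continuous in $(x,u)$, and bounded on bounded sets;
\item $|f(t,x,u)|/(1+|x|)$ is bounded when $(t,u)$ ranges over a bounded set.
\end{itemize}
A process $(\tx,\tu)$ of \eqref{P} is \emph{overtaking optimal} if every process $(x,u)$ of \eqref{P} satisfies
\[
\liminf_{T\to\infty}\int_0^T\big[f_0(t,x(t),u(t))-f_0(t,\tx(t),\tu(t))\big]\,dt\ge0 .
\]
In \cite{Kh17} the initial state is optimized too. An optimal process of that problem remains optimal when its initial state is fixed, so our necessary conditions apply to it.

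Fix a control $\tu$. Let $\ty(\xi;\cdot)$ be its trajectory with $\ty(\xi;0)=\xi$, and write $\nabla$ for the derivative in $\xi$. Set
\[
\tJ(\xi;T)=\int_0^Tf_0(t,\ty(\xi;t),\tu(t))\,dt,\qquad A(\xi;t)=\nabla\ty(\xi;t).
\]
Each $\ty(\cdot;t)$ is a $C^1$ diffeomorphism of $\X$. The functions $\tJ$ and $\nabla\tJ$ are continuous in $(\xi,T)$, and
\begin{equation}\label{grad}
\nabla\tJ(\xi;T)=\int_0^T\frac{\partial f_0}{\partial x}(t,\ty(\xi;t),\tu(t))\,A(\xi;t)\,dt .
\end{equation}

A map from $\X$ to a Euclidean space is \emph{Baire one} if it is a pointwise limit of continuous maps or, equivalently, if the preimages of open sets are $F_\sigma$. This class is closed under uniform limits, and the discontinuity points of such a map form a meagre set \cite[\S24]{Kec}.

A \emph{curve} is a Lipschitz map $\gamma:[0,1]\to\X$, and a \emph{field} is a map $w:\X\to\X^*$. We write $\int_\gamma w=\int_0^1w(\gamma(s))\gamma'(s)\,ds$. All measures other than Lebesgue measure are finite Borel measures. The words null, singular and absolutely continuous refer to Lebesgue measure unless another measure is named. For an $\X$-valued measure $\nu$ and a signed measure $\sigma$, the equality $\operatorname{div}\nu=\sigma$ means that $\int\nabla\varphi\,d\nu=-\int\varphi\,d\sigma$ for all $\varphi\in C_c^\infty(\X)$. We use two published results on such measures.

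\medskip\noindent
{\bf Smirnov's theorem} \cite[Theorems A and C]{Smi}. {\em Let $\nu$ be an $\X$-valued measure on a compact set $F$, and let $\operatorname{div}\nu$ be a measure. Then there is a finite positive measure $\eta$ on the curves lying in $F$ such that $\int\operatorname{length}(\gamma)\,d\eta(\gamma)<\infty$ and
\[
\int w\,d\nu=\int\Big(\int_\gamma w\Big)\,d\eta(\gamma)
\]
for every Borel field $w$ that is bounded on $F$.}

\medskip\noindent
{\bf The De Philippis--Rindler theorem} \cite[Corollary~1.12]{DPR}. {\em Let $\nu_1,\dots,\nu_m$ be $\X$-valued measures whose divergences are measures. Let $\mu$ be a positive measure with $\mu\ll|\nu_i|$ for all $i$. If the vectors $\frac{d\nu_i}{d|\nu_i|}(\xi)$ span $\X$ for $\mu$-almost every $\xi$, then $\mu$ is absolutely continuous.}

\section{The Pontryagin Maximum Principle and the Cauchy formula}\label{s2}

Let $H(x,\psi,u,\lambda,t)=\psi f(t,x,u)-\lambda f_0(t,x,u)$. Along $\tx=\ty(b;\cdot)$, PMP requires that, for almost all $t$,
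\begin{subequations}
\begin{align}
-\dot\psi(t)&=\frac{\partial H}{\partial x}(\tx(t),\psi(t),\tu(t),\lambda,t),\label{adj}\\
H(\tx(t),\psi(t),\tu(t),\lambda,t)&=\sup_{u\in U}H(\tx(t),\psi(t),u,\lambda,t).\label{max}
\end{align}
\end{subequations}
By \eqref{grad}, the solutions of \eqref{adj} are given by
\begin{equation}\label{cauchy}
\psi(t)A(b;t)=\psi(0)+\lambda\nabla\tJ(b;t).
\end{equation}

We consider three hypotheses on the problem and the control $\tu$.
\begin{itemize}
\item[(H1)] For every $\xi\in\X$ there exist finite limits
\[
J_*(\xi)=\lim_{T\to\infty}\big[\tJ(\xi;T)-\tJ(0;T)\big],\qquad v(\xi)=\lim_{T\to\infty}\nabla\tJ(\xi;T).
\]
\item[(H2)] (H1) holds, and $\nabla\tJ$ is bounded on $\Xi\times\T$ for every bounded $\Xi\subset\X$.
\item[(H3)] The function $\xi\mapsto\int_0^\infty\big|\frac{\partial f_0}{\partial x}(t,\ty(\xi;t),\tu(t))A(\xi;t)\big|\,dt$ is bounded on bounded sets.
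\end{itemize}
Hypothesis (H3) implies (H2): the first limit in (H1) is obtained from the second by dominated convergence on the segment $[0,\xi]$.

The Cauchy formula selects the solution of \eqref{adj} with
\begin{equation}\label{AK}
\psi(0)=-v(b),\qquad\lambda=1 .
\end{equation}

\begin{definition}
Under (H1), the failure set $E$ of the problem and the control $\tu$ consists of all $b\in\X$ such that $(\ty(b;\cdot),\tu)$ is overtaking optimal for \eqref{P}, while the solution of \eqref{adj}, \eqref{AK} does not satisfy \eqref{max}.
\end{definition}

The bound in (H2) is the one used in \cite{Kh17}. By \cite[Theorem~2]{Kh17}, it gives $b\notin E$ if $\nabla\tJ(\xi;T)$ has a limit as $(\xi,T)\to(b,\infty)$; see \cite[Corollary~4.7]{Kh23} for a later version. In the counterexample of \cite{Kh17} one has $\nabla\tJ(\xi;T)=\cos(T\xi)$, so (H1) fails. Aseev and Veliov \cite{AV14,AV19} assume an integrable majorant common to all nearby initial states, whereas (H3) only bounds the integrals. Belyakov \cite{Bel} assumes a one-sided linearization estimate that is uniform for large horizons.

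Our results use the following notions.

\begin{definition}
A pair $(g,w)$ of a Borel function $g:\X\to\R$ and a Borel field $w$ is conservative on a compact set $F$ if $g$ and $w$ are bounded on $F$ and
\begin{equation}\label{NL}
g(\gamma(1))-g(\gamma(0))=\int_\gamma w\qquad\text{for every curve $\gamma$ lying in $F$.}
\end{equation}
A field $e$ is orthogonal to curves if $e(\gamma(s))\gamma'(s)=0$ almost everywhere, for every curve $\gamma$.
\end{definition}

For a locally bounded Borel field $e$, the last property means that $(0,e)$ is conservative on every closed ball.

\begin{definition}
A Borel set $K\subset\X$ is cone-null if there is a nonempty open cone $\Gamma\subset\X\setminus\{0\}$ such that every curve satisfies $\gamma'\notin\Gamma$ almost everywhere on $\gamma^{-1}(K)$. It is $\eps$-flat if there is a unit covector $n$ such that every curve satisfies $|n\gamma'|\le\eps|\gamma'|$ almost everywhere on $\gamma^{-1}(K)$.
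\end{definition}

The word conservative follows Bolte and Pauwels \cite{BP}, who use \eqref{NL} for set-valued maps with closed graph. Cone-null sets come from the theory of differentiability of Lipschitz functions \cite{ACP,AM}. For functions on an interval, Darji \cite{Dar} characterized, under various hypotheses, the sets on which the limit of derivatives differs from the derivative of the limit. For $m=1$, the analytic content of our results should be regarded as a variant of his work.

Several ideas in the proofs are borrowed. Convex block combinations of a pointwise convergent sequence are used as in \cite{OR,Pel}. The Hahn--Banach theorem was combined with Smirnov's theorem in \cite{FLW} to approximate continuous derivatives on compact sets. Lemma~\ref{l2} is a form of known facts on singular measures \cite{AM,DPR}, and it is close to the non-closability of the gradient with respect to such measures \cite{ABM}. Those results concern almost every point for a given measure, while we need convergence at every point.

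\section{The main result}

\begin{theorem}\label{t1}
Let $g:\X\to\R$, $g(0)=0$, and let $w$ be a field. There exist a problem and a control with $J_*=g$ and $v=w$ that satisfy
\begin{itemize}
\item[(a)] hypothesis (H1) if and only if $g$ and $w$ are Baire one and there are compact sets $F_1\subset F_2\subset\dots$, covering $\X$, on each of which $(g,w)$ is conservative;
\item[(b)] hypothesis (H2) if and only if $w$ is Baire one and $(g,w)$ is conservative on every closed ball;
\item[(c)] hypothesis (H3) if and only if $(g,w)$ is conservative on every closed ball and $w$ is a pointwise limit of continuous fields $w_n$ such that $\sum_n|w_{n+1}-w_n|$ is bounded on bounded sets.
\end{itemize}
In each case one can take $f=0$ and $f_0=\partial G/\partial t$, where $G\in C^\infty(\T\times\X)$ vanishes for $t\le1$ and $G(T,\xi)\to g(\xi)$ for every $\xi$ as $T\to\infty$.
\end{theorem}

Such a function $G$ gives a problem in which the maximum condition detects every error of the Cauchy formula:
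\begin{equation}\label{model}
\begin{gathered}
\int_0^\infty\Big[\frac12|u|^2+\frac{\partial G}{\partial t}(t,x)\Big]dt\to\min,\\
\dot x=u\,1_{[0,1]}(t),\quad u\in\X,\ |u|\le1,\qquad x(0)=b.
\end{gathered}
\end{equation}
The dynamics is taken from the example in \cite{Kh17}. We call \eqref{model}, with $\tu\equiv0$, a \emph{model problem} if $G$ is obtained from Theorem~\ref{t1} for a pair $(0,e)$. Then $\tJ(\xi;T)=G(T,\xi)$, $J_*=0$, and $v=e$.

In a model problem, the cost of a control $u$ up to time $T\ge1$ is $\frac12\int_0^T|u|^2dt+G(T,x(1))$, which tends to $\frac12\int_0^\infty|u|^2dt$. Thus $\tu$ is the unique overtaking optimal control from every initial state. On $[0,1]$ we have $H=\psi u-\lambda|u|^2/2$, and $\psi$ is constant there. Hence \eqref{max} holds if and only if $\psi(0)=0$. Since \eqref{AK} prescribes $\psi(0)=-e(b)$, we obtain
\begin{equation}\label{Ee}
E=\{b\in\X: e(b)\ne0\}.
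\end{equation}

\begin{theorem}\label{t2}
\begin{itemize}
\item[(a)] Under (H1), the failure set lies in a meagre set $Z$ that depends only on $\tJ$. The intersection of $Z$ with some dense open set is null. Under (H2), the set $Z$ is null and contains no continuity point of $v$.
\item[(b)] For every positive singular measure $\mu$ there is a model problem that satisfies (H3) and has $\mu(\X\setminus E)=0$.
\item[(c)] For every positive measure $\mu$ and every $\eps>0$ there is a model problem that satisfies (H1) and has $\mu(\X\setminus E)<\eps$.
\end{itemize}
In particular, all failure sets under (H2) are $\mu$-null if and only if $\mu$ is absolutely continuous. The same holds for (H3).
\end{theorem}

\begin{theorem}\label{t3}
\begin{itemize}
\item[(a)] Under (H2), the failure set is covered by countably many compact cone-null sets.
\item[(b)] A set $S\subset\X$ lies in the failure set of some problem and control with (H2) and $J_*\in C^1(\X)$ if and only if there is a Baire one field that is orthogonal to curves and vanishes at no point of $S$.
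\item[(c)] A set $S$ as in (b) is, for every $\eps>0$, covered by countably many compact $\eps$-flat sets. Conversely, if $m\le2$, then every $F_\sigma$ set with this covering property is the failure set of a model problem that satisfies (H2).
\end{itemize}
\end{theorem}

The theorems are proved in the next section. We first give four examples.

\medskip\noindent
{\bf Example 1: a large failure set.} Take compact null sets $N_i\subset\R$ whose union $N$ is dense and has Hausdorff dimension one. Put
\[
e(\xi)=\sum_i2^{-i}1_{N_i}(\xi_1)\,(1,0,\dots,0).
\]
This field is Baire one. It is orthogonal to curves, because the derivative of a scalar Lipschitz function vanishes almost everywhere on the preimage of a null set. By Theorem~\ref{t1}(b) and \eqref{Ee}, the dense set $N\times\R^{m-1}$, of Hausdorff dimension $m$, is a failure set under (H2). So is the unit sphere: take $e(\xi)=\xi^\top$ on the sphere and $e=0$ elsewhere.

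\medskip\noindent
{\bf Example 2: a small set that lies in no failure set.} Let $m\ge2$. Split $[0,1]$ into Borel sets $B_1,B_2,\dots$, each of which meets every subinterval in positive measure. Let the vectors $d_i$ be dense in the unit sphere, and let $\gamma'=d_i$ on $B_i$. If countably many compact sets cover $\gamma([0,1])$, then by Baire's theorem one of them contains the image of a subinterval. That set is not cone-null. By Theorem~\ref{t3}(a), no failure set under (H2) contains this curve of length one.

\medskip\noindent
{\bf Example 3: continuity of $v$ does not replace the bound.} By Theorem~\ref{t2}(a), under (H2) the joint limit of \cite{Kh17} can be replaced by the continuity of $v$ at $b$. Under (H1), even $v\equiv0$ is not enough.

Let $m=1$, let $D\subset\R$ be a dense open set of measure $|D|<\eps$, and put $g(\xi)=\int_0^\xi1_{\R\setminus D}$ and $w=0$. Let $F_k$ be the part of $[-k,k]$ covered by $\R\setminus D$ and by the closures of the first $k$ components of $D$. Since $D$ is dense, a nondegenerate interval in $F_k$ is covered by these closures, so $g$ is constant on it. Thus Theorem~\ref{t1}(a) yields a function $G$. Consider the problem
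\[
\int_0^\infty\Big[-\frac u2\,1_{[0,1]}(t)+\frac{\partial G}{\partial t}(t,x)\Big]dt\to\min,\qquad \dot x=u\,1_{[0,1]}(t),\quad u\in[0,1],
\]
with $x(0)=b$ and $\tu\equiv0$. If $s=\int_0^1u\,dt$, the excess cost of $u$ over $\tu$ tends to $s/2-|D\cap[b,b+s]|$. By the one-sided maximal inequality of F.~Riesz, this is nonnegative for all $s$ unless $b$ lies in a set of measure at most $2|D|$. For all other $b$ the control $\tu$ is overtaking optimal. But \eqref{AK} gives $H=u/2$ on $[0,1]$, which is not maximal at $u=0$. So the Cauchy integral is zero at every initial state, and it gives a wrong co-state outside a set of measure less than $2\eps$.

\medskip\noindent
{\bf Example 4: the control has to be fixed.} For $m=1$, the pair $(|\xi|,\operatorname{sign}\xi)$, with $\operatorname{sign}0=0$, satisfies the conditions of Theorem~\ref{t1}(c); take $w_n(\xi)=\max(-1,\min(1,n\xi))$. Use the corresponding $G$ in \eqref{model}. For $|b|<1$, the function $s^2/2+|b+s|$ is minimal at $s=-b$. Hence the optimal control is $-b\,1_{[0,1]}$, and it satisfies (H3). It steers $b$ to zero, so its Cauchy formula gives $\psi(0)=0$, while \eqref{max} requires $\psi(0)=-b$. Thus, if each initial state is taken with its own optimal control, the formula can fail on an open set.

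\section{Theorem proofs}

\doc\ of Theorem~\ref{t1}.
\emph{Necessity.} Under (H1), $J_*$ and $v$ are pointwise limits of continuous maps. The sets
\begin{equation}\label{Fk}
F_k=\big\{\xi:\ |\xi|\le k,\ \ |\tJ(\xi;T)-\tJ(0;T)|+|\nabla\tJ(\xi;T)|\le k\ \ \forall T\ge0\big\}
\end{equation}
are compact and increasing. They cover $\X$, because a continuous function on $\T$ with a finite limit is bounded. For a curve in $F_k$, identity \eqref{NL} for the pair $(\tJ(\cdot;T),\nabla\tJ(\cdot;T))$ passes to the limit by dominated convergence. So $(J_*,v)$ is conservative on $F_k$. Under (H2), every ball lies in some $F_k$. Under (H3), take $w_n=\nabla\tJ(\cdot;n)$ and use \eqref{grad}.

\emph{Sufficiency.} Put $z=(g,w)$. In cases (b) and (c), let $F_k$ be the closed ball of radius $k$ about zero; here $g$ is locally Lipschitz by \eqref{NL}. In all three cases $z$ is Baire one and conservative on every $F_k$.

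\emph{Step 1. There are continuous maps $z_n\to z$ that are bounded on each $F_k$ uniformly in $n$.} In case (c), take $z_n=(g,w_n)$. In the other cases, choose numbers $M_k\ge\sup_{F_k}|z|$ that strictly increase to infinity. Put $M(\xi)=M_k$, where $k$ is the least index with $\xi\in F_k$. The sublevel sets of $M$ are closed, so the continuous functions
\[
r_n(\xi)=\inf_\zeta\big[M(\zeta)+n|\xi-\zeta|\big]
\]
increase to $M$. Take any continuous maps that converge to $z$ pointwise, and let $z_n(\xi)$ be the projection of the value of the $n$-th map onto the ball of radius $r_n(\xi)$ about zero. Then $z_n$ is continuous and $|z_n|\le M_k$ on $F_k$. Since $|z|\le M$, we still have $z_n\to z$.

\emph{Step 2. For all $k$ and $N$ there are a convex combination $\bar z$ of the maps $z_n$, $n\ge N$, and a function $\varphi\in C_c^\infty(\X)$ such that $|(\varphi,\nabla\varphi)-\bar z|\le2^{-k}$ on $F_k$.}
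Suppose not. Then, in $C(F_k,\R\times\X^*)$, the convex hull of these maps is at a positive distance from the subspace of all pairs $(\varphi,\nabla\varphi)$. By the Hahn--Banach and Riesz theorems, there are a signed measure $\sigma$ and an $\X$-valued measure $\nu$ on $F_k$ such that the functional $(\sigma,\nu)$ vanishes on this subspace and is at least $1$ at every $z_n$, $n\ge N$. The first property says that $\operatorname{div}\nu=\sigma$. The second one and dominated convergence give
\begin{equation}\label{sep}
\int g\,d\sigma+\int w\,d\nu\ge1 .
\end{equation}
Let $\eta$ be the measure given by Smirnov's theorem for $\nu$. For all $\varphi\in C_c^\infty(\X)$,
\[
\int\varphi\,d\sigma=-\int\nabla\varphi\,d\nu=\int\big[\varphi(\gamma(0))-\varphi(\gamma(1))\big]\,d\eta(\gamma).
\]
Thus $\sigma$ is the difference of the images of the finite measure $\eta$ under $\gamma\mapsto\gamma(0)$ and $\gamma\mapsto\gamma(1)$. The curves lie in $F_k$, where $g$ is bounded and \eqref{NL} holds. Therefore
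\[
\int g\,d\sigma=\int\big[g(\gamma(0))-g(\gamma(1))\big]\,d\eta=-\int\Big(\int_\gamma w\Big)d\eta=-\int w\,d\nu ,
\]
contrary to \eqref{sep}.

\emph{Step 3. Construction of $G$.} Apply Step 2 for $k=2,3,\dots$, each time with $N$ larger than all indices used before. We get convex combinations $\bar z_k$ and functions $G_k\in C_c^\infty(\X)$ with
\begin{equation}\label{appr}
|(G_k,\nabla G_k)-\bar z_k|\le2^{-k}\quad\text{on }F_k .
\end{equation}
Since $\bar z_k\to z$ and the sets $F_k$ increase to $\X$, we have $(G_k,\nabla G_k)\to z$ pointwise. On each $F_j$ this sequence is uniformly bounded: for $k\ge j$ use \eqref{appr} and Step 1, and there are only finitely many other terms.

Put $G_0=G_1=0$. Let $\beta:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. Define
\[
G(t,\xi)=G_k(\xi)+\beta(t-k)\big[G_{k+1}(\xi)-G_k(\xi)\big],\qquad k\le t\le k+1 .
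\]
For $f=0$ and $f_0=\partial G/\partial t$ we get $\tJ(\xi;T)=G(T,\xi)$. Hence (H1) holds with $(J_*,v)=(g,w)$, and (H2) holds in cases (b) and (c).

In case (c), the integral in (H3) equals $\sum_k|\nabla G_{k+1}-\nabla G_k|$. Write
\[
\bar z_k=z_1+\sum_nc_{k,n}(z_{n+1}-z_n),
\]
where $c_{k,n}\in[0,1]$ is the total weight in $\bar z_k$ of the indices greater than $n$. If $c_{k,n}>0$, then $c_{k+1,n}=1$. So $c_{k,n}$ is nondecreasing in $k$, and
\[
\sum_k|\bar z_{k+1}-\bar z_k|\le\sum_n|z_{n+1}-z_n|=\sum_n|w_{n+1}-w_n| .
\]
Together with \eqref{appr}, this bounds the integral in (H3) on every ball.
\bo

The next lemma is the usual needle variation argument, as in \cite{AV14,Bel}.

\begin{lemma}\label{l1}
Let (H1) hold and $b\in E$. Then there are $a\in\X$, $\delta>0$ and points $\xi_\alpha=b+\alpha a+o(\alpha)$ such that, for all small $\alpha>0$,
\[
J_*(\xi_\alpha)-J_*(b)\ge\alpha\big(v(b)a+\delta\big).
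\]
\end{lemma}

\doc.
Let $\tx=\ty(b;\cdot)$, and let $\psi$ solve \eqref{adj}, \eqref{AK}. For $u\in U$ put $\Delta f(t)=f(t,\tx(t),u)-f(t,\tx(t),\tu(t))$, and define $\Delta f_0$ in the same way. The supremum in \eqref{max} can be taken over a countable dense subset of $U$. Since \eqref{max} fails, there are $u\in U$ and a Lebesgue point $\tau>0$ of $(\Delta f,\Delta f_0)$ at which
\[
2\delta:=\psi(\tau)\Delta f(\tau)-\Delta f_0(\tau)>0 .
\]
Replace $\tu$ by $u$ on $[\tau-\alpha,\tau]$. The state at time $\tau$ becomes $\tx(\tau)+\alpha\Delta f(\tau)+o(\alpha)$, and the cost on $[0,\tau]$ changes by $\alpha\Delta f_0(\tau)+o(\alpha)$. The new state equals $\ty(\xi_\alpha;\tau)$, where $\xi_\alpha=b+\alpha a+o(\alpha)$ and $a=A(b;\tau)^{-1}\Delta f(\tau)$. The new cost on $[\tau,T]$ is $\tJ(\xi_\alpha;T)-\tJ(\xi_\alpha;\tau)$. Let $T\to\infty$ with $\alpha$ fixed. Overtaking optimality gives
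\[
\alpha\Delta f_0(\tau)+o(\alpha)+J_*(\xi_\alpha)-J_*(b)-\big[\tJ(\xi_\alpha;\tau)-\tJ(b;\tau)\big]\ge0 .
\]
By \eqref{cauchy}, $\nabla\tJ(b;\tau)a=v(b)a+\psi(\tau)\Delta f(\tau)$. Hence $J_*(\xi_\alpha)-J_*(b)\ge\alpha(v(b)a+2\delta)+o(\alpha)$.
\bo

\begin{lemma}\label{l2}
For every nonzero positive singular measure $\mu$ there are a compact set $K$ with $\mu(K)>0$ and a continuous field $n$ such that $|n|\le1$ on $\X$, $|n|=1$ on $K$, and $1_Kn$ is orthogonal to curves.
\end{lemma}

\doc.
After restricting $\mu$, we may assume that it is concentrated in the interior of a closed ball $Q$. For an $\X$-valued measure $\nu$ on $Q$, let $\nu'\in L^1(\mu,\X)$ be the density of the part of $\nu$ that is absolutely continuous with respect to $\mu$. Let $\mathcal N$ be the linear space of the densities $\nu'$ for which $\operatorname{div}\nu$ is a measure.

The space $\mathcal N$ is not dense in $L^1(\mu,\X)$. Otherwise, approximating the constant basis vectors, we would find $\nu_1',\dots,\nu_m'\in\mathcal N$ that are linearly independent at every point of a Borel set $B$ with $\mu(B)>0$. Remove from $B$ a $\mu$-null set carrying the $\mu$-singular parts of the $\nu_i$. Then $\mu|_B\ll|\nu_i|$, and $d\nu_i/d|\nu_i|=\nu_i'/|\nu_i'|$ $\mu$-almost everywhere on $B$. By the De Philippis--Rindler theorem, $\mu|_B$ would be absolutely continuous, which is false. Hence there is $e\in L^\infty(\mu,\X^*)$ of norm one with
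\begin{equation}\label{ann}
\int e\,\nu'\,d\mu=0\qquad\forall\nu'\in\mathcal N .
\end{equation}

We claim that $(0,e)$ lies in the closure, in $C(Q)\times L^1(\mu,\X^*)$, of the convex set of pairs $(\varphi,\nabla\varphi)$ with $\varphi\in C_c^\infty(\X)$ and $|\nabla\varphi|\le1$ on $Q$. Otherwise there are a signed measure $\sigma$ on $Q$, a map $h\in L^\infty(\mu,\X)$ and a number $c$ such that, for all these $\varphi$,
\[
\Lambda(\varphi):=\int\varphi\,d\sigma+\int\nabla\varphi\,h\,d\mu\le c<\int e\,h\,d\mu .
\]
By symmetry and scaling, $|\Lambda(\varphi)|\le c\max_Q|\nabla\varphi|$ for all $\varphi\in C_c^\infty(\X)$. The Hahn--Banach and Riesz theorems give an $\X$-valued measure $\rho$ on $Q$ with $|\rho|(Q)\le c$ and $\Lambda(\varphi)=\int\nabla\varphi\,d\rho$. Then $\operatorname{div}(h\mu-\rho)=\sigma$, so $h-\rho'\in\mathcal N$. Now \eqref{ann} yields $\int e\,h\,d\mu=\int e\,\rho'\,d\mu\le c$. This contradiction proves the claim.

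Thus there are smooth functions $\varphi_j$ such that $\varphi_j\to0$ uniformly on $Q$, $|\nabla\varphi_j|\le1$ on $Q$, and $\nabla\varphi_j\to e$ $\mu$-almost everywhere. By Egorov's theorem and inner regularity, there is a compact set $K\subset\operatorname{int}Q$ with $\mu(K)>0$ on which $e\neq0$ and $\nabla\varphi_j\to e$ uniformly. In particular, $e$ is continuous on $K$.

Let $\gamma$ be a curve in $Q$. The functions $\varphi_j\circ\gamma$ have a common Lipschitz constant and tend to zero uniformly. So their derivatives tend to zero weakly$^*$ in $L^\infty(0,1)$. On $\gamma^{-1}(K)$ these derivatives converge to $e(\gamma)\gamma'$ in $L^\infty$. Hence $e(\gamma)\gamma'=0$ almost everywhere on $\gamma^{-1}(K)$. The same holds for an arbitrary curve, since projecting it onto $Q$ does not change it near $\gamma^{-1}(K)$. It remains to extend $e/|e|$ from $K$ to a continuous field $n$ with $|n|\le1$.
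\bo

\doc\ of Theorem~\ref{t2}.
(a) Let $Z$ be the set of points $b$ at which $J_*$ does not have the Fr\'echet derivative $v(b)$. By Lemma~\ref{l1}, $E\subset Z$. Let $\Omega$ be the union of the interiors of the sets \eqref{Fk}. It is dense by Baire's theorem, and under (H2) it equals $\X$. Near any point of $\Omega$, the field $v$ is bounded and
\[
J_*(\xi+d)-J_*(\xi)=\int_0^1v(\xi+sd)\,d\;ds .
\]
Hence $Z\cap\Omega$ contains no continuity point of $v$. As $v$ is Baire one, $Z$ is meagre.

The same identity shows that $J_*$ is locally Lipschitz in $\Omega$. It also shows that, on each segment in $\Omega$ parallel to a coordinate axis, the derivative of $J_*$ is almost everywhere the corresponding component of $v$. By the theorems of Fubini and Rademacher, $Z\cap\Omega$ is null.

(b) Take a maximal family of disjoint compact sets with the properties stated in Lemma~\ref{l2}. They have positive measure, so the family is at most countable. Denote the sets by $K_i$, $i\ge1$, and their fields by $n_i$. The set $R=\X\setminus\bigcup_iK_i$ is $\mu$-null. Otherwise we could apply Lemma~\ref{l2} to $\mu|_R$ and shrink the resulting set to a compact subset of $R$ of positive measure, which would enlarge the family. Put
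\[
e=\sum_i2^{-i}1_{K_i}n_i,\qquad w_j=\sum_i2^{-i}\max\big(0,1-j\dist(\cdot,K_i)\big)\,n_i .
\]
The field $e$ is bounded and orthogonal to curves, and $\{e\ne0\}=\bigcup_iK_i$. The fields $w_j$ are continuous and converge to $e$. The cut-off factors decrease in $j$, so $\sum_j|w_{j+1}-w_j|\le1$. Now apply Theorem~\ref{t1}(c) to $(0,e)$ and use \eqref{Ee}.

(c) For each coordinate, choose a countable dense set of values whose coordinate hyperplanes are $\mu$-null. The complement of all these hyperplanes is totally disconnected and has full $\mu$-measure. Choose a nonempty compact set $K$ in it with $\mu(\X\setminus K)<\eps$. Let $e=1_K\,(1,0,\dots,0)$ and
\[
F_k=K\cup\{\xi:\ |\xi|\le k,\ \dist(\xi,K)\ge1/k\}.
\]
A curve in $F_k$ either misses $K$ or lies in $K$, and in the latter case it is constant. So $(0,e)$ is conservative on $F_k$. Apply Theorem~\ref{t1}(a) and \eqref{Ee}.
\bo

\doc\ of Theorem~\ref{t3}.
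Under (H2), $J_*$ is locally Lipschitz. Applying \eqref{NL} to the subarcs of a curve $\gamma$, we get
\begin{equation}\label{chain}
(J_*\circ\gamma)'(s)=v(\gamma(s))\gamma'(s)\quad\text{for almost all }s.
\end{equation}

(a) Let $b\in E$. Since $J_*$ is Lipschitz near $b$, in Lemma~\ref{l1} we may replace $\xi_\alpha$ by $b+\alpha a$, and then $a$ by a nearby rational vector, at the cost of decreasing $\delta$. Thus $b$ lies in one of the countably many sets
\[
\big\{\xi:\ v(\xi)a<r,\quad J_*(\xi+\alpha a)-J_*(\xi)\ge r'\alpha\ \ \forall\alpha\in[0,1/j]\big\},
\]
where $a$ and $r<r'$ are rational and $j\in\mathbb N$. The first condition defines an $F_\sigma$ set and the second a closed one. So it suffices to show that every compact subset $K$ of such a set is cone-null.

Let $L>0$ bound $|v|$ on a ball that contains $K$ in its interior; then $J_*$ is $L$-Lipschitz on this ball. Let $\Gamma$ consist of the nonzero vectors $\kappa a'$ with $\kappa>0$ and $2L|a'-a|<r'-r$. Suppose that $0<s<1$, $\gamma(s)\in K$, $\gamma'(s)=\kappa a'\in\Gamma$, and $(J_*\circ\gamma)'(s)$ exists. Then
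\[
(J_*\circ\gamma)'(s)\ge\kappa\big(r'-L|a'-a|\big)>\kappa\big(r+L|a'-a|\big)\ge v(\gamma(s))\gamma'(s).
\]
By \eqref{chain}, such $s$ form a null set.

(b) If $J_*\in C^1(\X)$, the field $e=v-\nabla J_*$ is Baire one. It is orthogonal to curves by \eqref{chain}, and it vanishes at no point of $E$ by Lemma~\ref{l1}. Conversely, let $e$ be a Baire one field orthogonal to curves. The bounded field $e/(1+|e|)$ has the same properties and the same zeros. By Theorem~\ref{t1}(b) and \eqref{Ee}, $\{e\ne0\}$ is the failure set of a model problem that satisfies (H2).

(c) Let $e$ be as in (b). The set $\{e\ne0\}$ is covered by finitely many sets of the form
\[
\big\{\xi:\ e(\xi)\ne0,\ \big|n-e(\xi)/|e(\xi)|\big|<\eps\big\},\qquad|n|=1 .
\]
Each of them is $F_\sigma$. It is also $\eps$-flat, since $|n\gamma'|=|(n-e(\gamma)/|e(\gamma)|)\gamma'|\le\eps|\gamma'|$ almost everywhere on its preimage under $\gamma$. This proves the covering property.

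Now let $m\le2$, and first let $K$ be a compact set with the covering property. We construct countable partitions $\mathcal P_j$, $j\ge1$, of $K$ into $F_\sigma$ sets with the following properties:
\begin{itemize}
\item each $P\in\mathcal P_j$ is $2^{-j}$-flat with a unit covector $n_P$;
\item each $P'\in\mathcal P_{j+1}$ lies in some $P\in\mathcal P_j$, and $|n_{P'}-n_P|\le3\cdot2^{-j}$.
\end{itemize}
A countable cover by compact flat sets gives a partition into $F_\sigma$ flat sets: intersect its members with $K$ and remove from each one its predecessors. This defines $\mathcal P_1$. To get $\mathcal P_{j+1}$, do the same for $\eps=2^{-j-1}$ and intersect the pieces with those of $\mathcal P_j$. It remains to adjust the covector of each $P'\subset P$.

If every curve has $\gamma'=0$ almost everywhere on $\gamma^{-1}(P')$, then any unit covector serves for $P'$, and we put $n_{P'}=n_P$. Otherwise some unit vector $d$ satisfies $|n_Pd|\le2^{-j}$ and $|n_{P'}d|\le2^{-j-1}$. This forces $m=2$. In the plane, a unit covector $n$ lies within $2|nd|$ of one of the two unit covectors that annihilate $d$. So the required estimate holds after a possible change of the sign of $n_{P'}$.

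The field equal to $n_P$ on each $P\in\mathcal P_j$ and to zero outside $K$ is Baire one, since all its preimages are $F_\sigma$. As $j\to\infty$, these fields converge uniformly. Their limit $e_K$ is Baire one and orthogonal to curves, and $|e_K|=1_K$.

Finally, an $F_\sigma$ set $S$ with the covering property is a union of compact sets $K_1,K_2,\dots$ with the same property. The field
\[
e=\sum_i2^{-i}\,1_{K_i\setminus(K_1\cup\dots\cup K_{i-1})}\,e_{K_i}
\]
is Baire one and orthogonal to curves, and $\{e\ne0\}=S$. By the proof of (b), $S$ is the failure set of a model problem that satisfies (H2).
\bo

\end{document}
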